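# Capacity Limits of Generalized Hopfield Networks with Hebbian Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the capacity of a Hebbian Hopfield network can be raised by the choice of its neuron manifold. Neurons are unit vectors in a compact set $\mathcal M\subset\mathbb R^D$, and memories are independent and centered. Recall means that every cue near a memory can be improved without raising the energy. The number of neurons tends to infinity first. For every $\mathcal M$ we prove that recall with overlap $m$ requires a load $\alpha\le D/(1-e^{-2R(m)/D})$, where $R$ is the rate-distortion function of one neuron. For fixed $m\in(0,1)$ and large $D$, no manifold exceeds $O(D^2/\ln D)$, and no homogeneous manifold with uniform memories exceeds $(1+o(1))D^2/(2\ln D)$. The latter value is attained by an explicit circle of qudit states inside $\mathbb CP^{d-1}$. Its capacity is $(1+o(1))d^4/(4\ln d)$, while the $SU(d)$ network with the same energy function has capacity $O(d^3)$. Every compact connected homogeneous manifold attains the same asymptotic optimum in suitable embeddings. Other circles attain the rate-distortion bound, in the limit of large $D$ and then high accuracy, at every rate between $\ln D$ and $D^{1-\delta}$.

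## I. Introduction

A generalized Hopfield network [1,2] stores $P$ memories $\xi^\mu=(\xi_1^\mu,\dots,\xi_N^\mu)$ in the Hebbian couplings
$$
J_{ij}=\frac1N\sum_{\mu=1}^P\xi_i^\mu(\xi_j^\mu)^{\rm T}.\tag{1}
$$
The entries $\xi_i^\mu$ and the neurons $s_i$ lie on a manifold $\mathcal M\subset\mathbb R^D$, and the energy is
$$
\mathcal E(s)=-\frac N2\sum_{\mu=1}^P O_\mu(s)^2,\qquad O_\mu(s)=\frac1N\sum_{i=1}^N s_i\cdot\xi_i^\mu .\tag{2}
$$
The critical capacity $\alpha_c$ is the largest load $\alpha=P/N$ at which lowering the energy repairs a damaged memory.

Replica calculations give $\alpha_c\approx0.138$ for binary neurons [3] and $\alpha_c\approx4/(27D)$ for large spheres [4]. Galitski [1] found that other symmetric spaces do much better. For the $SU(d)$ network on $\mathbb CP^{d-1}$, where $D=d^2-1$, his replica-symmetric values rise from $0.62$ at $d=3$ to about $40$ at $d=8$. This leaves open how much more another manifold could give.

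Here we prove an upper bound that applies to all manifolds and construct manifolds that reach it. The bound needs no replica-symmetry assumption. An asymptotically optimal manifold can be found inside the qudits of Ref. [1]: confining neurons and memories to a suitable closed curve raises the capacity by a factor of order at least $d/\ln d$. The gain comes from the embedding, since spheres and projective spaces can be embedded to do equally well.

The closest earlier results concern particular discrete neurons. Kanter [5] found a capacity growing like $q^2$ for $q$-state Potts neurons, and Kropff and Treves [6] obtained a correction of order $1/\ln q$. The efficiency of one nat per independent coupling, which appears below as a general limit, is the value predicted for very sparse binary networks [7]. These calculations are not rigorous. For binary networks, rigorous energy barriers and the correction of arbitrary errors go back to Refs. [8,9], and lower bounds on the retrieval error to Ref. [10]. Recent theorems on feed-forward linear memories [11] and on kernel-density memories on manifolds [12] concern different models. We know of no earlier sharp bound over neuron manifolds.

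Section II defines the capacity and states the results. Section III proves the universal bound, and Sec. IV maximizes it over manifolds. Section V proves recall up to the bound. Section VI constructs the manifolds and compares them with the $SU(d)$ network.

## II. Hopfield network on an arbitrary neuron manifold

Let $\mathcal M$ be a compact subset of the unit sphere in $\mathbb R^D$. Let $\nu$ be a probability measure on $\mathcal M$ with mean zero and invertible covariance $\Sigma$. The $\xi_i^\mu$ are independent with law $\nu$, and $\xi$ denotes one sample. We call the pair $(\mathcal M,\nu)$ *isotropic* if $\Sigma=I/D$. We call it *homogeneous* if $\mathcal M$ is an orbit of a compact group of orthogonal matrices and $\nu$ is the invariant measure. The $SU(d)$ networks are both.

We take $P=\lfloor\alpha N\rfloor$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$ at fixed $\mathcal M,\nu,\alpha$. By symmetry we only consider memory 1. Put
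$$
H(s)=-\frac{2\mathcal E(s)}N,\qquad H_N(m)=\max\{H(s):s\in\mathcal M^N,\ O_1(s)\ge m\}.
$$
If a process that never raises the energy takes every cue with $O_1\ge m$ to a state with $O_1\ge m'>m$, then
$$
H_N(m)=H_N(m').\tag{3}
$$
We say that the memory is *recoverable at accuracy* $m'$ if, for some $m<m'$, the probability of (3) does not tend to zero. For $m\in(0,1)$, the capacity $\alpha_c(m)$ is the supremum of the loads at which the memory is recoverable at some accuracy $m'\ge m$.

Condition (3) is necessary for any form of energy descent to repair all nearby cues. It also holds whenever the lowest energy at given overlap has a well that is deeper than the energies at all higher overlaps. Our upper bounds do not exclude that particular cues become trapped near a memory at higher loads.

Two single-neuron quantities enter the bound. The first is the rate-distortion function in nats,
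$$
R(m)=\inf\{I(\xi;s):\ s\in\mathcal M,\ \mathbb E[s\cdot\xi]\ge m\},
$$
where $I$ is mutual information. The second is the best overlap with which $\xi$ can be decoded from the Gaussian channel
$$
Y=\sqrt\rho\,\Sigma^{-1/2}\xi+z,\qquad z\sim\mathcal N(0,I_D),\tag{4}
$$
namely $b(\rho)=\mathbb E\max_{x\in\mathcal M}x\cdot\mathbb E[\xi|Y]$. This function is nonnegative, continuous and nondecreasing.

**Theorem 1.** *Let $\alpha>D$ and $\rho=D/(\alpha-D)$. If $b(\rho)<m<m'\le1$, there is $c>0$ such that $H_N(m)\ge H_N(m')+c$ w.h.p. Consequently, for every $m\in(0,1)$,*
$$
\alpha_c(m)\le\frac{D}{1-e^{-2R(m)/D}}\le D+\frac{D^2}{2R(m)}.\tag{5}
$$

The network has about $N^2D^2/2$ independent couplings, and describing its memories to accuracy $m$ takes $PNR(m)$ nats. Thus (5) bounds the efficiency
$$
\mathcal I(m)=2\alpha_c(m)R(m)/D^2
$$
by $1+2R(m)/D$ nats per coupling.

**Theorem 2.** *Fix $m\in(0,1)$. Uniformly over all $(\mathcal M,\nu)$, $\alpha_c(m)\le(1+o(1))D^2/(m\ln D)$ as $D\to\infty$. If $(\mathcal M,\nu)$ is homogeneous and $D>4/m^2$, then*
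$$
\alpha_c(m)\le D+\frac{D^2}{\big(\sqrt{2\ln D}-2\sqrt{\ln(2/m)}\big)^2}=(1+o(1))\frac{D^2}{2\ln D}.\tag{6}
$$

For the matching lower bound, consider isotropic pairs with $D\to\infty$. An $r$-net is a subset of $\mathcal M$ within distance $r$ of every point of $\mathcal M$. We call the family *regular with rate* $L$, where $\ln D\le L=o(D)$, if the following hold with a constant $A\ge2$.

* **(R1)** For each fixed $r>0$ there is an $r$-net with at most $e^{L+o(L)}$ points. There is also a $D^{-3}$-net with at most $e^{AL}$ points.
* **(R2)** For each fixed $r>0$, $\sup_{x\in\mathcal M}\mathbb P(x\cdot\xi>r)\le e^{-L+o(L)}$.
* **(R3)** $\mathbb Ee^{v\cdot\xi}\le e^{A|v|^2/(2L)}$ for all $v\in\mathbb R^D$.

The asynchronous update of neuron $i$ is
$$
s_i\to\arg\max_{x\in\mathcal M}x\cdot B_i,\qquad B_i=\sum_{j\ne i}J_{ij}s_j,\tag{7}
$$
with ties broken arbitrarily. On $\mathbb CP^{d-1}$ this is the top-eigenvector rule of Ref. [1].

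**Theorem 3.** *For a regular family and fixed $m\in(0,1)$,*
$$
\alpha_c(m)=(1+o(1))\frac{D^2}{2L},\qquad \mathcal I(m)\ge m-o(1).\tag{8}
$$
*Moreover, for each $a\in(0,1)$ there is $\epsilon_0=\epsilon_0(a,A)>0$ with the following property. Fix $\eta>0$, let $D$ be large enough, and let $0<\alpha\le aD^2/(2L)$. Then w.h.p., for every cue with $O_1\ge1-\epsilon_0$ and every $n\in\mathbb N$, performing $nN$ updates (7) at independent uniformly chosen neurons gives*
$$
\mathbb E[1-O_1]\le\eta+e^{-(1-\sqrt a)n/5}.\tag{9}
$$
*The expectation is over the choice of neurons.*

**Theorem 4.** *The following homogeneous families are regular.*

*(a) An explicit circle in $\mathbb CP^{d-1}$, with $D=d(d-1)$ and $L=\ln D$.*

*(b) Any fixed compact connected homogeneous Riemannian manifold of positive dimension, embedded by its nonconstant Laplace eigenfunctions up to a growing cutoff, with $L=\ln D$.*

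*(c) Suitable circles in even dimension $D$, for any prescribed $\ln D\le L\le D^{1-\delta}$ with $\delta\in(0,1)$ fixed.*

By (a) and (b), the constant in (6) is sharp. By (c), the bound (5) is sharp throughout this range of rates as $D\to\infty$ and then $m\to1$. For inhomogeneous manifolds, Theorem 2 gives the optimal order but leaves a factor $2/m$ in the constant.

## III. The origin of the universal bound

### A. Qualitative picture: Impostor memories

Suppose that the crosstalk is Gaussian. Hide one entry $\xi_i^1$ and redraw it from its conditional law, given the couplings and the other entries. The result is an impostor with the same statistical relation to the couplings as the true memory. Any energy well that typically surrounds the memory therefore surrounds the impostor too. If the couplings say little about the hidden entry, repeated redrawing leads away from the memory through wells of equal depth, and no barrier can exist.

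The proof uses one such step. It combines the Nishimori identity [13] with Stein's device of an exchangeable pair [14].

In this section we allow $H$ to contain an additional term $N^{-1}\sum_iU(s_i)$, with $U$ fixed and Lipschitz. Theorem 1 then also covers the energy without self-couplings, which is the one lowered by (7). Indeed, deleting the $J_{ii}$ amounts to taking $U(x)=-\alpha x^{\rm T}\Sigma x$, up to a uniform $o(1)$.

### B. Gaussian crosstalk

In the *hybrid network*, memories $1,\dots,K$ are kept, and the entries of the others are replaced by independent $\mathcal N(0,\Sigma)$ vectors.

Let $\Xi$ be the $P\times ND$ matrix of memories in either network. For unit vectors $u,v$, the variable $u^{\rm T}\Xi v$ is sub-Gaussian with variance proxy one. Using $1/4$-nets of the two spheres gives
$$
\mathbb P(\|\Xi\|>y)\le2\cdot9^{P+ND}e^{-y^2/8}.
$$
Hence, with $\Lambda=20(\alpha+D)$,
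$$
\max_s\sum_\mu O_\mu(s)^2\le\|\Xi\|^2/N\le\Lambda\quad\text{w.h.p.},\tag{10}
$$
and the exceptional event contributes $o(1)$ to $\mathbb E\|\Xi\|^2/N$.

For a Lipschitz function $g$, let $V(g)=\max_s[H(s)+g(O_1(s))]$. Let $V_K(g)$ be the same quantity in the hybrid network.

**Lemma 1.** *We have $\lim_{K\to\infty}\limsup_{N\to\infty}|\mathbb EV(g)-\mathbb EV_K(g)|=0$. For fixed $K$, $V_K(g)-\mathbb EV_K(g)\to0$ in probability.*

The method of keeping finitely many memories and replacing the rest is due to Refs. [15,16], which treat the binary free energy. We give the version needed here.

*Proof.* Write $\sum_\mu O_\mu^2=\max_{u\in\mathbb R^P}(2u\cdot O-|u|^2)$, and put $\delta=\sqrt{\Lambda/K}$. For a set $I\ni1$ of $K$ indices, define $T_I$ like $V(g)$, but with $u$ restricted by
$$
|u|^2\le\Lambda,\qquad |u_\mu|\le\delta\quad(\mu\notin I).
$$
Let $T=T_{\{1,\dots,K\}}$, and let $T'$ be its hybrid counterpart. Taking $u=0$ shows that the restriction costs at most $\|\Xi\|^2/N$.

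*Step 1: $\mathbb EV(g)=\mathbb ET+o(1)$.* On the event (10), fewer than $K$ overlaps exceed $\delta$ in absolute value, so $V(g)=\max_IT_I$. Given $\xi^1$, all the $T_I$ have the same law.

Changing one $\xi_i^\mu$ with $\mu\ge2$ lowers $T_I$ by at most $4|u_\mu^*|/N$, where $u^*$ is a maximizer. The squares of these bounds sum to at most $v=16\Lambda/N$. This implies the conditional upper tail bound $e^{-t^2/(2v)}$ about the mean [17, Theorem 6.7]. There are at most $P^K$ sets $I$, so
$$
\mathbb E\max_IT_I\le\mathbb ET+O\big(\sqrt{\ln N/N}\big).
$$

*Step 2: $\mathbb E|V_K(g)-T'|\to0$.* Let $G$ be the matrix of Gaussian memories. A maximizing state $s^*$ can be chosen to depend on $G$ only through $G^{\rm T}G$. The law of $G$ is invariant under rotations from the left, so $(O_\mu(s^*))_{\mu>K}$ has a rotation-invariant law. Its norm is at most $\sqrt\Lambda$ w.h.p., so its largest coordinate tends to zero in probability. Thus $V_K(g)=T'$ w.h.p., and the claim follows from the tail bound on $\|\Xi\|$.

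Furthermore, $T'$ is $O(N^{-1/2})$-Lipschitz in the Gaussian entries, and each of the other $KN$ entries changes it by $O(1/N)$. The Poincaré and Efron–Stein inequalities give $\operatorname{Var}T'=O(1/N)$. This proves the second assertion.

*Step 3: comparison of $T$ and $T'$.* Restrict each $s_i$, and the vector $u$, to $r$-nets of their ranges. At most $(C/r)^{ND+P}$ pairs $(s,u)$ remain. Replace the maximum of the objective $\mathcal L(s,u)$ by
$$
F=\frac1{\beta N}\ln\sum_{s,u}e^{\beta N\mathcal L(s,u)}.
$$
The expected error is at most $Cr+C\beta^{-1}\ln(C/r)$, with $C$ independent of $N$ and $K$.

For $\mu>K$, interpolate the entries as $\sqrt t\,\xi_i^\mu+\sqrt{1-t}\,G_i^\mu$. Gaussian integration by parts shows that entry $(i,\mu)$ contributes
$$
\frac1{2\sqrt t}\mathbb E[\xi_i^\mu\cdot\nabla F]-\frac12\mathbb E\operatorname{Tr}(\Sigma\nabla^2F)
$$
to $d\,\mathbb EF/dt$, where the derivatives are taken in that entry. Expand both terms about $\xi_i^\mu=0$. They cancel up to third derivatives, which are bounded by $C\beta^2N^{-1}\langle|u_\mu|^3\rangle$. Here $\langle\cdot\rangle$ is the Gibbs average associated with $F$.

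Moving $\xi_i^\mu$ within the unit ball changes this average by a factor of at most $e^{8\beta\delta}$. We may therefore use the same Gibbs average for all entries. Since $\sum_{\mu>K}|u_\mu|^3\le\delta\Lambda$,
$$
|d\,\mathbb EF/dt|\le C\beta^2e^{8\beta\delta}\delta\Lambda .
$$
Let $N\to\infty$, $K\to\infty$, $\beta\to\infty$ and $r\to0$, in this order. ∎

### C. What the couplings reveal about one neuron

Fix $K$ and $\kappa\ge1$. In the hybrid network define
$$
S=\kappa\,\xi^1(\xi^1)^{\rm T}+G^{\rm T}G,\qquad
\hat\xi_i=\mathbb E\big[\xi_i^1\,\big|\,S,(\xi_j^1)_{j\ne i}\big].
$$

**Lemma 2.** *If $\alpha>D$ and $\rho=D/(\alpha-D)$, then $\mathbb E\max_{x\in\mathcal M}x\cdot\hat\xi_i\to b(\kappa^2\rho)$.*

*Proof.* Apply $\Sigma^{-1/2}$ at every neuron. The memory becomes a vector $\zeta\in\mathbb R^{ND}$ with $|\zeta|^2/(ND)\to1$. The matrix $S$ becomes $\kappa\zeta\zeta^{\rm T}+W$, where $W$ is a standard Wishart matrix independent of $\zeta$. Put $n=P-K-ND$, so that $ND/n\to\rho$. The density of $W$ on positive definite matrices is proportional to $(\det W)^{(n-1)/2}e^{-\operatorname{Tr}W/2}$.

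Let $v$ be supported on neuron $i$. By the determinant formula for a rank-two perturbation, the likelihood of $\zeta+v$ divided by that of $\zeta$ is
$$
\Big[(1-\kappa v^{\rm T}W^{-1}\zeta)^2-\kappa\,v^{\rm T}W^{-1}v\,(1+\kappa\zeta^{\rm T}W^{-1}\zeta)\Big]_+^{(n-1)/2}e^{\kappa v\cdot\zeta+\kappa|v|^2/2}.\tag{11}
$$
This involves only the compression of $W^{-1}$ to the $(D+1)$-dimensional space spanned by neuron $i$ and the remaining part of $\zeta$. That compression is the inverse of a standard Wishart matrix with $n+D+1$ degrees of freedom [18, Theorem 3.2.11].

The central limit theorem for this fixed-size matrix gives
$$
\zeta^{\rm T}W^{-1}\zeta=\rho+o(1),\qquad n\,v^{\rm T}W^{-1}v=|v|^2+o(1),
$$
$$
n\,v^{\rm T}W^{-1}\zeta=v\cdot\zeta-\sqrt\rho\,v\cdot z_N+o(1).
$$
The errors vanish in probability, uniformly for bounded $v$. The vector $z_N$ is independent of $\zeta$ and converges in law to $\mathcal N(0,I_D)$. The logarithm of (11) is therefore
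$$
\kappa\sqrt\rho\,v\cdot z_N-\tfrac12\kappa^2\rho|v|^2+o(1).
$$
This is the log-likelihood ratio of the channel (4) with parameter $\kappa^2\rho$. By Bayes' formula, the bounded vector $\hat\xi_i$ converges in law to the posterior mean in that channel. ∎

### D. Proof of Theorem 1

Choose $\kappa>1$ with $b(\kappa^2\rho)<m$, and put $m_1=(m+m')/2$. Choose a nondecreasing $C^2$ function $g$ on $[-1,1]$ such that
$$
g(y)=(\kappa-1)(y^2-my)\quad(y\ge m_1),\qquad g(m)\le g(m_1)-\Lambda-2\|U\|_\infty .
$$
Let $g_-(y)=g(\min(y,m_1))$. We claim that, for every $K$,
$$
\mathbb E[V_K(g)-V_K(g_-)]\to0.\tag{12}
$$

Put $f(y)=g(y)-(\kappa-1)y^2$. Then
$$
V_K(g)=\max_s\Big[\frac{s^{\rm T}Ss}{N^2}+\sum_{\mu=2}^KO_\mu^2+\frac1N\sum_jU(s_j)+f\Big(\frac1N\sum_js_j\cdot\xi_j^1\Big)\Big].
$$
Let $s^*$ be a maximizer, chosen as a function of $S,\xi^1,\dots,\xi^K$, and let $O^*=O_1(s^*)$.

Draw $\xi_i'$ from the conditional law of $\xi_i^1$ given $S$, $(\xi_j^1)_{j\ne i}$ and $\xi^2,\dots,\xi^K$, conditionally independently of $\xi_i^1$. Its conditional mean is $\hat\xi_i$. Replace $\xi_i^1$ by $\xi_i'$ inside $f$, keeping $S$ fixed. The new maximum $V'$ has exactly the law of $V_K(g)$. Using $s^*$ as a trial state,
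$$
V'\ge V_K(g)+\frac1Nf'(O^*)\,s_i^*\cdot(\xi_i'-\xi_i^1)-\frac{2\|f''\|_\infty}{N^2}.
$$
Take expectations and sum over $i$. With $\hat O=N^{-1}\sum_is_i^*\cdot\hat\xi_i$, this gives
$$
\mathbb E\big[-f'(O^*)(O^*-\hat O)\big]\le2\|f''\|_\infty/N.\tag{13}
$$

Suppose that (12) fails along a subsequence. By the concentration in Lemma 1, $V_K(g)>V_K(g_-)$ w.h.p. along it. This forces $O^*>m_1$, and there $-f'=(\kappa-1)m$. By Lemma 2, the left side of (13) is then at least
$$
(\kappa-1)\,m\,[m_1-b(\kappa^2\rho)]-o(1).
$$
This contradicts (13), and (12) follows.

Lemma 1 now shows that the nonnegative variable $V(g)-V(g_-)$ tends to zero in mean. On the event (10), our choice of $g$ gives
$$
V(g)\ge H_N(m')+g(m'),\qquad V(g_-)\le H_N(m)+g(m_1).
$$
The first assertion follows with $c=[g(m')-g(m_1)]/2$.

Recoverability at an accuracy $m'$ and a load $\alpha>D$ therefore requires $b(\rho)\ge m'$. Data processing and the capacity of the Gaussian channel then give
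$$
R(m')\le I(\xi;Y)\le\frac D2\ln(1+\rho)=\frac D2\ln\frac\alpha{\alpha-D}.
$$
Solve for $\alpha$ and use that $R$ is nondecreasing. This gives the first inequality in (5), which is trivial for loads $\alpha\le D$. The second follows from $1/(1-e^{-y})\le1+1/y$. ∎

## IV. The largest load in $D$ dimensions

We next bound $b$ independently of the geometry. The truncation below is the usual one in strong converses for channel coding. Write $\zeta=\Sigma^{-1/2}\xi$.

**Lemma 3.** *Let $B\ge D$, $p=\mathbb P(|\zeta|^2>B)$ and $t=\sqrt{\rho B}$. If $q=\sqrt{2\ln B}-t>0$, then $b(\rho)\le2p+2e^{-q^2/4}$.*

*Proof.* Let $\chi$ be the indicator of $|\zeta|^2\le B$. On this event define the unit vector
$$
\omega=B^{-1/2}\big(\zeta,\sqrt{B-|\zeta|^2}\,e\big),
$$
where $e$ is independent and uniform on the unit sphere of $\mathbb R^{\lceil B\rceil}$. Set $\omega=0$ otherwise. Then $\mathbb E[\omega\omega^{\rm T}]\preceq I/B$. When $\chi=1$, $Y$ consists of the first $D$ coordinates of $t\omega+\tilde z$, with $\tilde z$ standard Gaussian.

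Put $\ell(y)=e^{ty-t^2/2}\mathbf 1\{y\le t+q\}$. Discard the events $\chi=0$ and $\omega\cdot\tilde z>q$, and shift the Gaussian variable. For any decoder with $|s(Y)|\le1$,
$$
\mathbb E[\xi\cdot s(Y)]\le p+e^{-q^2/2}+\mathbb E_{\tilde z}\big|\mathbb E_{\xi,e}[\chi\,\xi\,\ell(\omega\cdot\tilde z)]\big|.\tag{14}
$$
Let $c_j$ be the coefficients of $\ell$ in the orthonormal Hermite basis. Then $0\le c_0\le1$, and
$$
\sum_jc_j^2\le c_0\sup\ell\le e^{t^2/2+tq}=Be^{-q^2/2}.
$$
By Cauchy–Schwarz, the square of the last term in (14) is at most
$$
\sum_{j\ge0}c_j^2\;\mathbb E\big[\chi\chi'\,(\xi\cdot\xi')(\omega\cdot\omega')^j\big],
$$
where primes denote an independent copy. The expectations are bounded as follows.

* For $j=0$, it is $|\mathbb E\chi\xi|^2\le p^2$, because $\mathbb E\xi=0$.
* For $j=1$, it is $\sum_{k=1}^D|\mathbb E\,\xi_k\omega|^2\le\mathbb E|\xi|^2/B=1/B$, where $\xi_k$ are the coordinates of $\xi$.
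* For $j\ge2$, it is at most $\mathbb E(\omega\cdot\omega')^2\le1/B$.

The sum is thus at most $p^2+e^{-q^2/2}$, which proves the lemma. ∎

*Proof of Theorem 2.* In the homogeneous case, $\Sigma$ commutes with the group. Hence $|\zeta|^2$ is constant and equal to its mean $D$. Take $B=D$, so that $p=0$. A load above (6) gives $q>2\sqrt{\ln(2/m)}$, so $b(\rho)<m$, and Theorem 1 applies.

In general, fix $0<p_0<m/2$ and take $B=D/p_0$. Markov's inequality gives $p\le p_0$. If $\alpha\ge(1+\epsilon)D^2/(2p_0\ln D)$ with $\epsilon>0$ fixed, then $q\to\infty$ and $b(\rho)\le2p_0+o(1)<m$. Finally let $\epsilon\to0$ and $p_0\to m/2$. ∎

## V. Memory recall up to the limit

Consider a regular family with $\alpha\le aD^2/(2L)$. For $x,y\in(\mathbb R^D)^N$ write $\langle x,y\rangle=N^{-1}\sum_ix_i\cdot y_i$ and $\|x\|^2=\langle x,x\rangle$. The centered crosstalk is the bilinear form
$$
Q(x,y)=\sum_{\mu\ge2}O_\mu(x)O_\mu(y)-\frac{P-1}{ND}\langle x,y\rangle .
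$$
Hoeffding's inequality gives $J_{ii}\to(\alpha/D)I$ in probability, uniformly in $i$. Therefore
$$
\frac1N\sum_{i\ne j}x_i^{\rm T}J_{ij}y_j=O_1(x)O_1(y)+Q(x,y)+o(1)\tag{15}
$$
uniformly for bounded $x,y$. The error of a state is $\epsilon(s)=1-O_1(s)=\|s-\xi^1\|^2/2$.

Below, $r\in(0,1)$ is a small constant, and $X_c$ and $X_f$ are the $r$-net and the $D^{-3}$-net of (R1). Constants $C,C_1$ depend only on $A$.

### A. Linear crosstalk

**Lemma 4.** *For each $\eta>0$ and all large $D$, w.h.p. every $s\in\mathcal M^N$ satisfies*
$$
|Q(s-\xi^1,\xi^1)|\le\sqrt a\,\epsilon(s)+\eta .
$$

*Proof.* As in (15), $Q(x,\xi^1)=\langle x,h\rangle+o(1)$, where
$$
h_i=\frac1N\sum_{\mu\ge2}\xi_i^\mu\sum_{j\ne i}\xi_j^\mu\cdot\xi_j^1.
$$
It suffices to bound the average over $i$ of $\varphi(\xi_i^1,h_i)$, where
$$
\varphi(\xi,h)=\max_{x\in\mathcal M}\big[|(x-\xi)\cdot h|-\sqrt a\,(1-x\cdot\xi)\big]\in[0,2|h|].
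$$

Let $w_\mu=N^{-1}\sum_{j\ge3}\xi_j^\mu\cdot\xi_j^1$ for $\mu\ge2$. In probability, $\sum_\mu w_\mu^2\to\alpha/D$, $\max_\mu|w_\mu|\to0$, and $h_i-\sum_\mu w_\mu\xi_i^\mu\to0$ for $i=1,2$. Apply the central limit theorem conditionally on $\xi^1$ and the $w_\mu$. It shows that the pairs $(\xi_i^1,h_i)$, $i=1,2$, converge jointly to independent copies of $(\xi,\sigma z)$, where $z$ is an independent standard Gaussian vector and
$$
\sigma=\sqrt\alpha/D\le\sqrt{a/(2L)}.
$$
Chebyshev's inequality gives the law of large numbers for bounded continuous functions of these pairs. Since $\mathbb E|h_i|^2\le\alpha/D$, it extends to $\varphi$.

It remains to bound $\mathbb E\varphi(\xi,\sigma z)$. For any $n$ vectors $v$ of length at most one, $\mathbb E\max|v\cdot z|\le\sqrt{2\ln(2n)}$. Move $x$ to its nearest point in $X_f$, and then to its nearest point in $X_c$. The second displacement has length at most $2r$ and takes at most $e^{2AL}$ values. Together with dropping $\sigma\xi\cdot z$, these moves cost at most $Cr+o(1)$ in expectation as $D\to\infty$.

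The points of $X_c$ with $x\cdot\xi\le r$ contribute at most
$$
r+\mathbb E\Big(\sigma\max_{x\in X_c}|x\cdot z|-\sqrt a\Big)_+=r+o(1).
$$
Indeed, by (R1) the first term in the parentheses has mean at most $\sqrt a+o(1)$, and its variance is at most $\sigma^2$.

By (R1) and (R2), the expected number of remaining points is at most $e^{o(L)}$. By Jensen's inequality they contribute at most $\sigma\sqrt{o(L)}=o(1)$. Choose $r$ small. ∎

### B. Quadratic crosstalk

**Lemma 5.** *For each $\eta>0$ and all large $D$, w.h.p. every $s\in\mathcal M^N$ satisfies*
$$
|Q(s-\xi^1,s-\xi^1)|\le C_1\epsilon(s)^{3/2}+\eta .
$$

*Proof.* Fix $u,r_1,r_2>0$. We first show that, for large $N$,
$$
\mathbb P\big(|Q(x,y)|>8Ar_1r_2(\sqrt u+u)\big)\le2e^{-uNL}\tag{16}
$$
uniformly over deterministic $x,y$ with $\|x\|\le r_1$, $\|y\|\le r_2$ and $|x_i|,|y_i|\le4$.

Put $Z_1=\sqrt NO_2(x)/r_1$, $Z_2=\sqrt NO_2(y)/r_2$ and $\theta=\min(\sqrt u,1)/(4A)$. By (R3), each $Z_k$ is sub-Gaussian with variance proxy $A/L$, so
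$$
\mathbb E\exp(\tfrac32\theta LZ_k^2)\le(1-3A\theta)^{-1/2}\le2.
$$
Hence $e^{\pm\theta LZ_1Z_2}$ is uniformly integrable as $N\to\infty$.

Every subsequential limit of $(Z_1,Z_2)$ is Gaussian, with variances at most $1/D$. The limiting product has the form $l_1z_1^2+l_2z_2^2$, with independent standard Gaussians $z_k$ and $|l_1|+|l_2|\le1/D$. Its centered log-moment generating function at $\pm\theta L$ is at most $(\theta L/D)^2/(1-2\theta L/D)$. Thus, for large $D$ and then large $N$,
$$
\ln\mathbb E\exp\big[\pm\theta L(Z_1Z_2-\mathbb EZ_1Z_2)\big]\le2\theta^2L^2/D^2
$$
uniformly in $x,y$. Since $P\le ND^2/(2L)$, Chernoff's bound gives
$$
\mathbb P(|Q(x,y)|>\tau r_1r_2)\le2e^{-NL(\theta\tau-\theta^2)}.
$$
Taking $\tau=8A(\sqrt u+u)$ proves (16).

Next we count coarse states. Let $Z(\xi)=\sum_{x\in X_c}e^{-2L(1-x\cdot\xi)}$. Splitting the sum at $x\cdot\xi=1/2$ and using (R1) and (R2) gives $\mathbb EZ\le e^{o(L)}$. By Markov's inequality, $\prod_iZ(\xi_i^1)\le e^{rNL}$ w.h.p. On this event, for every $\epsilon$, at most $e^{(2\epsilon+r)NL}$ states in $X_c^N$ have error at most $\epsilon$.

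Condition on $\xi^1$. For each $\epsilon\in\{r,2r,\dots\}\cap(0,3]$, apply (16) to these states with $u=4\epsilon$ and $r_1=r_2=\sqrt{2\epsilon}$. A union bound gives, w.h.p.,
$$
|Q(s^c-\xi^1,s^c-\xi^1)|\le C_1(\epsilon(s^c)+r)^{3/2}\quad\text{for all }s^c\in X_c^N.
$$

For a general state $s$, let $s^c$ and $s^f$ be its coarse and fine approximations. Then $\epsilon(s^c)\le\epsilon(s)+r$. Passing from $s^c$ to $s^f$ changes the quadratic form by
$$
Q(s^f-s^c,\ s^f+s^c-2\xi^1).
$$
There are at most $e^{2ANL}$ such pairs. By (16) with $u=3A$, $r_1=2r$ and $r_2=4$, all these changes are at most $Cr$ w.h.p.

Finally, (10) gives $|Q(x,y)|\le CD^2\|x\|\|y\|$, so passing from $s^f$ to $s$ costs at most $C/D$. Choose $r$ small and $D$ large. ∎

### C. Proof of Theorem 3

Put $\gamma=1-\sqrt a$. Choose $\epsilon_1>0$ with $\epsilon_1+C_1\sqrt{\epsilon_1}\le\gamma/2$, and set $\epsilon_0=\gamma\epsilon_1/20$. Apply Lemmas 4 and 5 with a tolerance $\eta'<\gamma\epsilon_1/32$.

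The update (7) never decreases $H^\circ(s)=N^{-1}\sum_{i\ne j}s_i^{\rm T}J_{ij}s_j$. Write $x=s-\xi^1$ and $\epsilon=\epsilon(s)$. By (15),
$$
\Delta(s):=H^\circ(\xi^1)-H^\circ(s)=2\epsilon-\epsilon^2-2Q(x,\xi^1)-Q(x,x)+o(1).
$$
Hence, w.h.p., all states with $\epsilon\le\epsilon_1$ satisfy
$$
\gamma\epsilon-4\eta'\le\Delta(s)\le5\epsilon+4\eta'.\tag{17}
$$
A cue with $\epsilon\le\epsilon_0$ therefore has a smaller $\Delta$ than every state with $\epsilon\in[\epsilon_1/2,\epsilon_1]$. One update changes $\epsilon$ by at most $2/N$, so the trajectory stays in the region $\epsilon<\epsilon_1/2$.

Updating neuron $i$ lowers $\Delta$ by at least $(2/N)(\xi_i^1-s_i)\cdot B_i$. By (15), (17) and the two lemmas, the average of this quantity over $i$ is
$$
\frac2N\big[\epsilon(1-\epsilon)-Q(x,\xi^1)-Q(x,x)+o(1)\big]\ge\frac{\gamma\epsilon-6\eta'}N\ge\frac\gamma{5N}\Big(\Delta-\frac{34\eta'}\gamma\Big).
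$$
After $nN$ updates, therefore, $\mathbb E\Delta\le34\eta'/\gamma+5\epsilon_0e^{-\gamma n/5}$. Equation (17) gives
$$
\mathbb E\epsilon\le38\eta'/\gamma^2+e^{-\gamma n/5},
$$
which is (9) for small $\eta'$.

We turn to (8). Uniformly in $s$, $H=H^\circ+\alpha/D+o(1)$. By (17), every state with $5\eta'/\gamma\le\epsilon\le\epsilon_1$ has a higher energy than $\xi^1$. Thus $H_N(1-\epsilon_1)=H_N(1-5\eta'/\gamma)$ w.h.p. Since $a<1$ and $\eta'$ are arbitrary, $\alpha_c(m)\ge(1-o(1))D^2/(2L)$.

For the converse, the channel (4) is now $Y=t\xi+z$ with $t^2=D^2/(\alpha-D)$. The change of measure used in (14), together with (R2), gives
$$
\mathbb P(s(Y)\cdot\xi>r)\le e^{-q^2/2}+e^{t^2/2+tq-L+o(L)}
$$
for every decoder with values in $\mathcal M$ and all fixed $q,r>0$. If $\alpha\ge a'D^2/(2L)$ with $a'>1$ fixed, the last term tends to zero. Hence $b(\rho)\to0$, and Theorem 1 gives the matching upper bound.

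Lastly, if $\mathbb E[s\cdot\xi]\ge m$, the variational formula for relative entropy and (R2) give
$$
I(\xi;s)\ge mL-\ln\sup_{x\in\mathcal M}\mathbb Ee^{Lx\cdot\xi}\ge mL-\ln\big(e^{rL}+e^{o(L)}\big).
$$
So $R(m)\ge(m-o(1))L$, which proves the bound on $\mathcal I(m)$. ∎

## VI. Manifolds that reach the limit

We now prove Theorem 4. For an isotropic family with $L=\ln D$, only (R1) needs checking. Condition (R2) is Chebyshev's inequality. For (R3), note that
$$
\ln\mathbb Ee^{v\cdot\xi}\le\min\big\{|v|,\ |v|^2e^{|v|}/(2D)\big\}\le2|v|^2/\ln D,
$$
where the second entry of the minimum is used for $|v|\le\frac12\ln D$ and the first otherwise.

### A. A circle of qudit states

Choose an odd prime $p\in[d,2d]$ and put
$$
n_k=2pk+(k^2\bmod p),\qquad k=0,\dots,d-1.
$$
These integers lie in $[0,4d^2]$, and the differences $n_k-n_l$ with $k\ne l$ are all distinct. This is the Sidon set of Erdős and Turán [19]. Restrict neurons and memories to the qudit states
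$$
|\theta\rangle=\frac1{\sqrt d}\sum_{k=0}^{d-1}e^{in_k\theta}|k\rangle ,
$$
with $\theta$ uniform on $[0,2\pi)$ for the memories. These states form one orbit of the diagonal Hamiltonian with levels $n_k$.

The matrix $|\theta\rangle\langle\theta|-I/d$ has zero diagonal. Its normalized Bloch vector is
$$
x(\theta)=\sqrt{2/D}\,\big(e^{i(n_k-n_l)\theta}\big)_{k>l}\in\mathbb C^{D/2}=\mathbb R^D,\qquad D=d(d-1).
$$
Moreover,
$$
x(\theta)\cdot x(\theta')=\frac d{d-1}\Big(|\langle\theta|\theta'\rangle|^2-\frac1d\Big).
$$
Thus (2) is the $SU(d)$ energy of Ref. [1], up to a constant factor. The update (7) maximizes the expectation of the same memory kernel, now over the circle.

The frequencies in $x(\theta)$ are distinct and positive, so the uniform measure is centered and isotropic. The curve has speed at most $4d^2\le8D$, so it has $r$-nets with $O(D/r)$ points. This proves Theorem 4(a), and Theorem 3 gives
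$$
\alpha_c(m)=(1+o(1))\frac{d^4}{4\ln d}.\tag{18}
$$

### B. Comparison with the $SU(d)$ network

On the whole of $\mathbb CP^{d-1}$, take $\alpha=cd^3$ with $c>0$ fixed. Up to a multiple of the identity, the output $Y$ of (4) is a GUE matrix with unit entry variance plus a rank-one spike of size $(1+o(1))\sqrt{d/c}$.

The posterior density of the qudit $\psi$ is proportional to $e^{\lambda\langle\psi|Y|\psi\rangle}$ for some $\lambda>0$. By phase invariance, the posterior mean of $|\psi\rangle\langle\psi|$ is diagonal in the eigenbasis of $Y$. Exchanging two coordinates shows that its entries are ordered like the eigenvalues. The best decoder is therefore the top eigenvector.

For a spike of size $\vartheta\sqrt d$, the squared overlap of that eigenvector with the spike tends to $(1-\vartheta^{-2})_+$ [20]. Hence $b(\rho)\to(1-c)_+$, and Theorem 1 gives
$$
\alpha_c^{SU(d)}(m)\le(1-m+o(1))\,d^3 .\tag{19}
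$$
We do not claim that this constant is sharp. Equations (18) and (19) show a gain of order at least $d/\ln d$.

A neuron on the circle holds less information than a general qudit, so we also compare efficiencies. The cap of states with overlap at least $m$ with $\xi$ has measure $[(1-m)(1-1/d)]^{d-1}$. Choosing $s$ uniformly in this cap gives $R(m)\le d\ln\frac1{1-m}+1$. Therefore
$$
\mathcal I^{SU(d)}(m)\le2(1-m)\ln\frac1{1-m}+o(1)\le\frac2e+o(1).
$$
The efficiency of the circle is at least $m-o(1)$, which is larger whenever $m>2/e$.

### C. Other homogeneous spaces

Fix a compact connected homogeneous Riemannian manifold of dimension $k\ge1$, with normalized volume. Let $\phi_1,\dots,\phi_D$ be a real orthonormal basis of the Laplace eigenfunctions with eigenvalues in $(0,E]$, and put
$$
x=D^{-1/2}(\phi_1,\dots,\phi_D).
$$
This standard map is equivariant, and it is an embedding for large $E$. The image measure is centered and isotropic.

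By homogeneity, $\sum_j\phi_j^2$ and $\sum_j|\nabla\phi_j|^2$ are constant. Integration shows that the first equals $D$ and the second is at most $DE$. So $x$ takes values in the unit sphere and is $\sqrt E$-Lipschitz.

Weyl's law gives $D\asymp E^{k/2}$. The image therefore has $r$-nets with $O(E^{k/2}r^{-k})=O(Dr^{-k})$ points. This is (R1), and Theorem 4(b) follows.

### D. Circles at higher rates

Let $\ln D\le L\le D^{1-\delta}$ and $M=\lceil e^L\rceil$. Sample $n_1,\dots,n_{D/2}$ without replacement from $\{1,\dots,M\}$, and put
$$
x(\theta)=\sqrt{2/D}\,(e^{in_j\theta})_{j\le D/2}.
$$
The uniform measure is centered and isotropic. The speed is at most $M$, which gives (R1). We show that (R2) and (R3) hold for most choices of frequencies.

The correlation $x(0)\cdot x(\theta)=(2/D)\sum_j\cos n_j\theta$ is $M$-Lipschitz in $\theta$. For $0<|\theta|\le\pi$, its mean over the frequencies is at most $\pi/(M|\theta|)$. By Hoeffding's inequality for sampling without replacement [21], it exceeds its mean by $4\sqrt{L/D}$ with probability at most $e^{-4L}$.

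A grid of spacing $1/(MD)$ has at most $e^{3L}$ points for large $D$. So, with probability tending to one,
$$
x(0)\cdot x(\theta)\le\frac\pi{M|\theta|}+o(1)\qquad\text{uniformly for }0<|\theta|\le\pi.
$$
By translation invariance in $\theta$, this gives (R2).

For (R3), put $h=\max\{1,\lfloor L/(3\ln D)\rfloor\}$, so that $h\ge L/(6\ln D)$. With probability tending to one, different multisets of $h$ frequencies have different sums. This is automatic for $h=1$. Otherwise, each of at most $D^{2h}\le e^{2L/3}$ coincidences has probability at most $2/M$, as one sees by conditioning on all frequencies but one.

Distinct sums for multisets of size $h$ imply the same for smaller sizes. For a unit vector $v$ and an integer $p\le h$, expanding $|\sum_j\bar v_je^{in_j\theta}|^{2p}$ and integrating over $\theta$ then gives
$$
\mathbb E(v\cdot\xi)^{2p}\le p!\,(2/D)^p\le(2p/D)^p.
$$
For $p>h$, use $|v\cdot\xi|\le1$ to obtain
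$$
\mathbb E(v\cdot\xi)^{2p}\le(2h/D)^h\le D^{-\delta h}\le e^{-\delta L/6}\le\Big(\frac{6p}{\delta L}\Big)^p,
$$
where the last step follows from $(p/y)^p\ge e^{-y/e}$.

All even moments are thus bounded by $(6p/(\delta L))^p$. For a centered variable, this implies (R3) with $A=O(1/\delta)$. Fixing such a choice of frequencies for each $D$ proves Theorem 4(c). ∎
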